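# A branching subgradient method and the complexity of the efficient frontier in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many subgradient evaluations are needed to approximate the whole efficient frontier of a cone-convex Lipschitz function on a bounded convex set, uniformly in the number of variables. At any fixed small additive accuracy, and for every solid ordering cone, the answer is $\exp(\Theta(d))$. Here $d$ is the largest dimension of a section of the cone, through the direction in which errors are measured, that is within a factor of two of a Lorentz cone. In particular, the cost need not be exponential in the number of objectives. For $m$ convex $1$-Lipschitz objectives on the Euclidean unit ball, an explicit branching subgradient method builds an additive $\varepsilon$-Pareto set with at most $2m^{\lceil \varepsilon^{-2}\rceil-1}$ evaluations, and this exponent is exact. For the orthant, the Lorentz cone and the semidefinite cone, we determine the logarithm of the oracle complexity up to absolute constants, in all dimensions and for all small $\varepsilon$.

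**Keywords:** Efficient frontier, nonsmooth optimization, oracle complexity, projected subgradient method, vector optimization.

**Mathematics Subject Classification (2020):** 90C29, 90C25, 90C60, 52A23.

## 1 Introduction

We begin with the notation. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $B[x;\rho]$ for a closed ball and $P_C$ for the projection onto a closed convex set $C\subset\mathbb R^n$. The relation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c>0$, and $a\asymp b$ means that $a\lesssim b\lesssim a$. Throughout, $\varepsilon\in(0,1)$ is the accuracy and
$$k:=\lceil\varepsilon^{-2}\rceil .$$

Let $K\subset\mathbb R^m$, $m\ge2$, be a closed, convex and pointed cone with nonempty interior. Write $u\preceq v$ if $v-u\in K$, and $u\prec v$ if $v-u\in\operatorname{int}(K)$. Our subject is the problem
$$\min{}_K\ f(x)\quad \text{s.t.}\quad x\in C, \tag{1}$$
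where $f:\mathbb R^n\to\mathbb R^m$. A point $x\in C$ is weakly efficient if no $z\in C$ satisfies $f(z)\prec f(x)$.

Errors are measured along a fixed vector $e\in\operatorname{int}(K)$, which we regard as part of the data of the cone. With $K^*$ the positive polar cone, put $G:=\{y\in K^*: y^Te=1\}$. This compact convex set spans $\mathbb R^m$, and
$$u\preceq v+\varepsilon e\iff y^Tu\le y^Tv+\varepsilon\quad\text{for all } y\in G. \tag{2}$$
We assume that
$$0\in C\subset B[0;1],\qquad y^Tf \text{ is convex and $1$-Lipschitz for every } y\in G. \tag{3}$$
Thus $f$ is $K$-convex. A problem with radius $R$ and Lipschitz constant $\Lambda$ reduces to (3) when $\varepsilon$ is replaced by $\varepsilon/(\Lambda R)$. For $K=\mathbb R^m_+$ we take $e=(1,\dots,1)$, and the condition on $f$ says that each $f_i$ is convex and $1$-Lipschitz.

The subdifferential $\partial f(x)$ consists of the matrices $U\in\mathbb R^{m\times n}$ such that
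$$f(x)+U(z-x)\preceq f(z)\quad\text{for all } z\in\mathbb R^n. \tag{4}$$
A method knows $K$, $e$, $n$, $C$ and $\varepsilon$. It learns about $f$ only from an oracle which, called at $x$, returns $f(x)$ and some $U\in\partial f(x)$.

Bello Cruz [3] used these matrices to extend the projected subgradient method to Problem (1) without choosing a scalarization. His analysis concerns the cluster points of one sequence. At the end of [3] he observes that the real aim is to recover the entire solution set, and suggests clustering the iterates. We study what that aim costs, in two senses.

The *upper image* $f(C)+K$ is closed and convex, and a feasible point is weakly efficient exactly when its value lies on the boundary of this set. The upper image is determined by the function
$$\varphi_f(y):=\min_{x\in C}y^Tf(x),\qquad y\in G.$$
A set $X\subset C$ is an *$\varepsilon$-Pareto set* if for each $z\in C$ there is $x\in X$ with $f(x)\preceq f(z)+\varepsilon e$. Consider deterministic methods, and the worst case over all $n$ and all problems satisfying (3). We define:

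* $Q_K(\varepsilon)$, the least number of calls needed to output a function within $\varepsilon$ of $\varphi_f$ everywhere on $G$;
* $N_K(\varepsilon)$, the least number of calls needed for the feasible points that were queried to form an $\varepsilon$-Pareto set.

By (2), $Q_K(\varepsilon)\le N_K(\varepsilon)$.

The earlier results on this task that we know of treat $m$ as a constant or grow exponentially with it. Papadimitriou and Yannakakis [13] constructed multiplicative approximate Pareto sets of size exponential in $m$; see [7] for convex approximation sets. For convex problems with polyhedral cones, Ararat, Ulus and Umer [2] reach error $\varepsilon$ in $O(\varepsilon^{-(m-1)/2})$ iterations, each of which solves scalar problems exactly; see also [1]. Complexity bounds for reconstructing the frontier of smooth multiobjective problems appear in [4, 5].

We show that the relevant parameter is a different one. Let $\mathcal L^D:=\{(t,v)\in\mathbb R\times\mathbb R^{D-1}:\|v\|\le t\}$ be the Lorentz cone.

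**Definition 1.** *The Lorentz dimension $d=d(K)$ is the largest integer for which some $U\in\mathbb R^{m\times(d-1)}$ satisfies*
$$\mathcal L^d\subset\{(t,v): te-Uv\in K\}\subset\{(t,v):\|v\|\le 2t\}.$$

This is the conic counterpart of the Dvoretzky dimension of a normed space [10, 14]. Our main result, Theorem 1, states that for every $K$ and every $\varepsilon\le1/300$,
$$d\log k+\log\binom{m+k}{m}\ \lesssim\ \log Q_K(\varepsilon)\ \lesssim\ m\log\Big(1+\frac{dk}{m}\Big),\qquad \log N_K(\varepsilon)\lesssim dk .$$
For fixed $\varepsilon\le 1/300$, both complexities are therefore $\exp(\Theta(d))$. Theorem 2 shows that neither bound on $\log Q_K$ can be improved, beyond constants, in terms of $m$, $d$ and $\varepsilon$. It also gives the following orders, valid for $\varepsilon\le1/300$.

| Cone | $d$ | $\log Q_K(\varepsilon)$ |
|---|---|---|
| Orthant $\mathbb R^m_+$ | $\log m$ | $\log\binom{m+k}{m}$ |
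| Lorentz cone $\mathcal L^m$ | $m$ | $m\log k$ |
| Semidefinite cone $\mathbb S^p_+$ | $p$ | $p^2\log(1+k/p)$ |

Finally, Theorem 3 shows that for the orthant and each fixed $\varepsilon\in(0,1)$, the number $N_K(\varepsilon)$ grows exactly like $m^{k-1}$.

Section 2 describes the methods. Section 3 collects the geometric tools, and Section 4 proves the upper and lower bounds.

## 2 A branching subgradient method for vector optimization

A matrix subgradient offers many directions $U^Ty$. The method of [3] merges them into one step. We keep several and let the iteration branch.

Suppose first that $K$ is polyhedral with $r$ facets, so that $G$ has $r$ vertices $y_1,\dots,y_r$.

**Algorithm A**

**Initialization step:** Put $X_0=\{0\}$ and $t=0$.

**Iterative step:** Call the oracle at each $x\in X_t$, obtaining $U_x\in\partial f(x)$. If $t=k-1$, return $X=X_0\cup\dots\cup X_{k-1}$. Otherwise put
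$$X_{t+1}=\{P_C(x-\varepsilon U_x^Ty_i): x\in X_t,\ 1\le i\le r\}$$
and increase $t$ by one.

With a single objective this would be the projected subgradient method with a constant step [15].

For a general cone there are infinitely many directions, and we must select among them. The Gaussian width of a nonempty bounded set $T\subset\mathbb R^n$ is $w(T):=\mathbb E\sup_{u\in T}\langle g,u\rangle$, where $g$ is a standard normal vector. It is invariant under translations of $T$. We call a matrix $U$ with $m$ rows, and any number of columns, *admissible* if $U^TG\subset B[0;1]$.

The second method takes as input a nonempty set $S\subset G$, a point $\bar y\in S$ and a number $h\ge1$ such that
$$w(U^TS)\le\varepsilon\sqrt h\quad\text{for every admissible } U. \tag{5}$$
With the absolute constant $L\ge 1$ of Lemma 2 below, define
$$\delta_0=\frac{\varepsilon^2}{4},\qquad \delta_j=\frac{\log(j+1)}{4L^2h}\quad(j\ge1).$$
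The nodes of the method are pairs $(x,b)$, consisting of a feasible point and a budget.

**Algorithm B**

**Initialization step:** Create the node $(0,1)$.

**Iterative step:** Take an unprocessed node $(x,b)$ and call the oracle to get $U\in\partial f(x)$. Put $a_0=U^T\bar y$, and choose $a_1,a_2,\dots$ such that
$$U^T(S-\bar y)\subset\overline{\operatorname{conv}}\{a_j:j\ge1\},\qquad \|a_j\|^2\le\frac{\varepsilon^2}{4\delta_j}\quad(j\ge0). \tag{6}$$
For each $j\ge0$ with $\delta_j\le b$, create the child
$$\Big(P_C\big(x-\tfrac{2\delta_j}{\varepsilon}a_j\big),\ b-\delta_j\Big). \tag{7}$$
When all nodes have been processed, return the set $X$ of their points.

Lemmas 1 and 2, together with (5), guarantee that (6) can be met. A child with a large index is one among many, but it uses up a correspondingly large part of the budget. This balance keeps the tree small. Neither method solves a scalarized problem to optimality, and neither needs an assumption on its own iterates.

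The distance estimate that we use along a branch is the classical one of Polyak [15]. Counting the possible runs of such an iteration in order to build a small cover is an idea from learning theory; Zhang [19] used it for classes of linear functions. For the orthant, a bound $m^{O(k)}$ on $Q_K$ could also be obtained by enumerating the sample paths of the stochastic subgradient method [11].

When $f$ is linear, the existence of an $\varepsilon$-Pareto set of size $\exp(O(dk))$ follows from the dual Sudakov inequality [12], which even gives an $\varepsilon$-net of $f(C)$. For convex maps there is no such net. Indeed, index the coordinates of $x$ by the subsets $I$ of $\{1,\dots,m\}$ and let $f_i(x)=\max_{I\ni i}x_I$. Then $f(B[0;1])$ contains $\{0,1\}^m$. Our bound on $N_K$ is thus a one-sided, nonlinear form of that inequality.

## 3 Preliminary

This section gathers the facts on subgradients and convex geometry used in Section 4.

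**Lemma 1.** *Under (3), $\partial f(x)$ is nonempty for every $x$, and its elements are admissible.*

*Proof.* Nonemptiness is Theorem 4.12 of [9]. For $U\in\partial f(x)$ and $y\in G$, (4) shows that $U^Ty$ is a subgradient of the $1$-Lipschitz function $y^Tf$. □

The next result is the convex hull form of Talagrand's majorizing measure theorem.

**Lemma 2.** *There is an absolute constant $L\ge1$ with the following property. If $T\subset\mathbb R^n$ is bounded and $0\in T$, then there are $a_1,a_2,\dots\in\mathbb R^n$ such that*
$$T\subset\overline{\operatorname{conv}}\{a_j:j\ge1\},\qquad \|a_j\|\le \frac{L\,w(T)}{\sqrt{\log(j+1)}}.$$

*Proof.* See [17] and Section 2.4 of [18]. □

We also use some standard facts about a standard normal vector $g\in\mathbb R^\ell$; see [14]. First, $\sqrt{\ell/2}\le\mathbb E\|g\|\le\sqrt\ell$ and $\mathbb E\max_i g_i\gtrsim\sqrt{\log \ell}$. Next, Gaussian concentration implies that, for $1$-Lipschitz functions $F_1,\dots,F_r$,
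$$\mathbb E\max_iF_i(g)\le\max_i\mathbb EF_i(g)+\sqrt{2\log r}. \tag{8}$$
Finally, Urysohn's inequality says that every compact convex $T\subset\mathbb R^\ell$ satisfies
$$\operatorname{vol}(T)\le\big(w(T)/\mathbb E\|g\|\big)^\ell\operatorname{vol}(B[0;1]). \tag{9}$$

Since $te-Uv\in K$ if and only if $t\ge\max_{y\in G}\langle U^Ty,v\rangle$, the condition in Definition 1 is equivalent to
$$B[0;1/2]\subset U^TG\subset B[0;1]\quad\text{in }\mathbb R^{d-1}. \tag{10}$$
The set $G$ has dimension $m-1\ge1$ and lies in a hyperplane that misses the origin. Hence some linear functional maps it onto $[-1,1]$, and $2\le d\le m$.

The following is Milman's form of Dvoretzky's theorem [10], with Gordon's proof [6]. We include the argument because $G$ need not be symmetric.

**Lemma 3.** *Let $W$ be the supremum of $w(U^TG)$ over all admissible $U$. Then $(d-1)/8\le W^2\le 9d$.*

*Proof.* The first inequality follows from (10). For the second, let $T=U^TG\subset\mathbb R^n$ with $U$ admissible. Let $\Gamma$ be a $d\times n$ matrix with independent standard normal entries. Denote by $\alpha$ and $\beta$ the minimum and maximum of $v\mapsto\max_{u\in T}\langle\Gamma u,v\rangle$ on the unit sphere of $\mathbb R^d$.

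For $u,u'\in T$ and unit vectors $v,v'$,
$$\mathbb E\big(\langle\Gamma u,v\rangle-\langle\Gamma u',v'\rangle\big)^2=\|u-u'\|^2+\langle u,u'\rangle\|v-v'\|^2\le\|u-u'\|^2+\|v-v'\|^2,$$
with equality when $v=v'$. The right side is the mean squared increment of the process $\langle g,u\rangle+\langle g',v\rangle$, with $g,g'$ independent standard normal vectors. The comparison theorems of Gordon and of Sudakov and Fernique [6] therefore give
$$\mathbb E\alpha\ge w(T)-\sqrt d,\qquad \mathbb E\beta\le w(T)+\sqrt d .$$
If $w(T)>3\sqrt d$, then $2\alpha>\beta\ge\alpha$ for some $\Gamma$. The convex set $\beta^{-1}\Gamma U^TG$ then lies between $B[0;1/2]$ and $B[0;1]$ in $\mathbb R^d$. This contradicts the maximality of $d$ in (10). □

**Lemma 4.**

*(i) There is a symmetric, invertible and admissible $V\in\mathbb R^{m\times m}$ such that $\|V^{-1}U\|_F^2\le2m$ for every admissible $U$, where $\|\cdot\|_F$ is the Frobenius norm.*

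*(ii) If $\nu:=\lfloor m/4\rfloor\ge1$, there is an admissible $U\in\mathbb R^{m\times\nu}$ such that $3U^TG$ contains the canonical basis of $\mathbb R^\nu$.*

*(iii) $d\gtrsim\log m$.*

*Proof.* (i) Following Kiefer and Wolfowitz [8], let $H_0$ maximize the determinant on $\operatorname{conv}\{yy^T:y\in G\}$. It is invertible because $G$ spans $\mathbb R^m$. The first order condition $\operatorname{tr}(H_0^{-1}(yy^T-H_0))\le0$ says that $y^TH_0^{-1}y\le m$ on $G$. Approximating the weights in $H_0$ by rationals, we find $y_1,\dots,y_M\in G$, possibly with repetitions, such that
$$H:=\frac1M\sum_{i=1}^My_iy_i^T \text{ is invertible},\qquad y^TH^{-1}y\le2m\quad(y\in G).$$
Then $V:=(2mH)^{-1/2}$ is admissible, and for admissible $U$,
$$\|V^{-1}U\|_F^2=\frac{2m}{M}\sum_{i=1}^M\|U^Ty_i\|^2\le2m.$$

(ii) The vectors $v_i=\sqrt{2m/M}\,Vy_i$ satisfy $\sum_iv_iv_i^T=I$. By the restricted invertibility theorem (Theorem 2 of [16], with the identity operator and parameter $1/2$), any such family contains $\nu$ vectors, say the first $\nu$, with
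$$\Big\|\sum_{i\le\nu}\lambda_iv_i\Big\|^2\ge\frac{m}{4M}\|\lambda\|^2\quad\text{for all }\lambda\in\mathbb R^\nu.$$
So the matrix $A$ with columns $Vy_1,\dots,Vy_\nu$ has least singular value at least $1/\sqrt8$. Its pseudoinverse satisfies $A^+A=I$ and $\|A^+\|\le3$. Take $U^T=\frac13A^+V$.

(iii) For $m\ge8$, part (ii) gives $W\gtrsim\sqrt{\log m}$, and Lemma 3 applies. For $m<8$ use $d\ge2$. □

We will also use the elementary estimate
$$a\log(1+b/a)\le\log\binom{a+b}{a}\lesssim a\log(2+b/a) \tag{11}$$
for positive integers $a$ and $b$.

## 4 Complexity analysis

Assumption (3) is in force throughout. We first show that each feasible point is nearly dominated along some branch.

**Proposition 1.** *Algorithm A returns an $\varepsilon$-Pareto set after at most $1+r+\dots+r^{k-1}$ calls.*

*Proof.* The count is immediate. Fix $z\in C$ and suppose that no $x\in X$ satisfies $f(x)\preceq f(z)+\varepsilon e$. Put $x^0=0$. Given $x^t\in X_t$, relations (2) and (4) provide a vertex $y_i$ with
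$$\varepsilon<y_i^T(f(x^t)-f(z))\le\langle U_{x^t}^Ty_i,\,x^t-z\rangle .$$
Let $x^{t+1}=P_C(x^t-\varepsilon U_{x^t}^Ty_i)$, which belongs to $X_{t+1}$ if $t+1<k$. By Lemma 1 and the nonexpansiveness of $P_C$,
$$\|x^{t+1}-z\|^2<\|x^t-z\|^2-\varepsilon^2 .$$
Hence $\|x^k-z\|^2<1-k\varepsilon^2\le0$, which is impossible. □

For Algorithm B, put
$$\psi(h):=h\log(2+k/h).$$
The function $\psi$ is increasing and $\psi(h)/h$ is decreasing, so $\psi$ is subadditive.

**Proposition 2.** *Under (5), Algorithm B terminates, and the logarithm of its number of calls is $\lesssim\psi(h)$. For every $z\in C$ there is $x\in X$ such that*
$$y^Tf(x)\le y^Tf(z)+\varepsilon\quad\text{for all }y\in S. \tag{12}$$

*Proof.* A node is determined by the word $(j_1,\dots,j_t)$ of indices leading to it, and $\delta_{j_1}+\dots+\delta_{j_t}\le1$. Suppose that $s>0$ and $Z:=\sum_{j\ge0}\exp(-s\delta_j)<1$. Then the number of nodes is at most
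$$\sum_{t\ge0}\ \sum_{j_1,\dots,j_t}\exp\big(s(1-\delta_{j_1}-\dots-\delta_{j_t})\big)=\frac{\exp(s)}{1-Z}. \tag{13}$$
Take $\tau=L^2h\varepsilon^2$, $q=3+\log_2(1+1/\tau)$ and $s=4L^2hq$. Since $q\ge3$,
$$\sum_{i\ge2}i^{-q}\le2^{-q}+\int_2^\infty t^{-q}\,dt\le2^{1-q}=\frac{\tau}{4(1+\tau)} .$$
Also $\exp(-\tau q)\le1/(1+\tau)$. Therefore
$$Z=\exp(-\tau q)+\sum_{i\ge2}i^{-q}\le1-\frac{3\tau}{4(1+\tau)} .$$
By (13) there are at most $\frac43(1+1/\tau)\exp(4L^2hq)$ nodes. As $1/\tau\le k/h$ and $h\ge1$, the first assertion follows.

Now fix $z\in C$. Say that a node $(x,b)$ *tracks* $z$ if $\|x-z\|^2\le b$. The root tracks $z$. Suppose that $(x,b)$ tracks $z$ and that (12) fails for some $y\in S$. By (4),
$$\varepsilon<\langle U^Ty,x-z\rangle=\langle a_0,x-z\rangle+\langle U^T(y-\bar y),x-z\rangle .$$
One of the two terms exceeds $\varepsilon/2$. By the inclusion in (6), there is thus $j\ge0$ with $\langle a_j,x-z\rangle>\varepsilon/2$. For this $j$, the point $x'$ in (7) satisfies
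$$\|x'-z\|^2\le\|x-z\|^2-\frac{4\delta_j}{\varepsilon}\langle a_j,x-z\rangle+\frac{4\delta_j^2}{\varepsilon^2}\|a_j\|^2\le b-\delta_j .$$
In particular $\delta_j\le b$, so this child is created, and it tracks $z$. Since the tree is finite, a deepest node that tracks $z$ satisfies (12). □

At high accuracy it pays to divide $G$ into pieces before branching.

**Proposition 3.** *Suppose that $G$ is the union of $J$ nonempty sets, each satisfying (5) with the same $h\ge1$. Then $\log Q_K(\varepsilon)\lesssim\log J+\psi(h)$. If $J=1$, then also $\log N_K(\varepsilon)\lesssim\psi(h)$.*

*Proof.* Run Algorithm B for each set and let $X$ be the union of the outputs. Given $y\in G$, apply (12) to a set containing $y$ and to a minimizer $z$ of $y^Tf$ on $C$. This gives
$$\varphi_f(y)\le\min_{x\in X}y^Tf(x)\le\varphi_f(y)+\varepsilon ,$$
and the middle expression is known to the method. If $J=1$, then (2) and (12) show that $X$ is an $\varepsilon$-Pareto set. □

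By separation, the set $X$ in this proof satisfies $f(C)+\varepsilon e\subset\operatorname{conv}f(X)+K$. Our upper bounds on $Q_K$ thus come with feasible points that generate the approximate upper image.

We turn to lower bounds. A *packing* consists of an admissible $U\in\mathbb R^{m\times\ell}$ with $\ell\le m$, a number $\rho>0$, and points $c_1,\dots,c_J\in U^TG$ such that
$$\|c_j\|\le\rho,\qquad\|c_i-c_j\|^2\ge9\rho\varepsilon\quad(i\ne j). \tag{14}$$
Let $J_K(\varepsilon)$ be the supremum of the sizes $J$ of packings. The next proof is an indistinguishability argument in the tradition of [11].

**Proposition 4.** *If there is a packing of size $J\ge2$, then $Q_K(\varepsilon)\ge J$. A randomized method that succeeds with probability at least $2/3$ on every problem needs at least $J/3$ calls in the worst case. Both bounds hold already for $n\le m$ and $C=B[0;1]$.*

*Proof.* Let $C$ be the unit ball of $\mathbb R^\ell$, and choose $y_j\in G$ with $U^Ty_j=c_j$. Define
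$$\lambda_j(x)=-\langle c_j,x\rangle-\frac{\|c_j\|^2}{2\rho},\qquad f^0(x)=\frac12\Big(Ux+\max_{1\le i\le J}\lambda_i(x)\,e\Big).$$
Define $f^j$ in the same way, omitting $i=j$ from the maximum. All these functions satisfy (3). For each of them, let the oracle return the subgradient $\frac12(U-ec_i^T)$, where $i$ is the least index attaining the maximum. We then say that the call *uses* $i$.

Keeping only the term $i=j$ in $f^0$ gives $\varphi_{f^0}(y_j)\ge-\|c_j\|^2/(4\rho)$. On the other hand, at $x=-c_j/\rho\in C$,
$$\langle c_j,x\rangle+\lambda_i(x)=-\frac{\|c_j\|^2+\|c_i-c_j\|^2}{2\rho}.$$
By (14), $\varphi_{f^j}(y_j)\le-\|c_j\|^2/(4\rho)-9\varepsilon/4$. So no output is correct for both $f^0$ and $f^j$.

The runs of a method on $f^0$ and $f^j$ coincide unless the run on $f^0$ uses $j$. A correct deterministic method must therefore use every index. For a randomized method, compare the two runs with the same random seed. Both succeed with probability at least $1/3$, so the run on $f^0$ uses $j$ with probability at least $1/3$. Summing over $j$ finishes the proof. □

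**Proposition 5.**

*(i) If $U\in\mathbb R^{m\times\ell}$ is admissible and $B[0;\theta]\subset U^TG$ with $\theta>0$, then*
$$\log J_K(\varepsilon)\ge\frac\ell2\log\frac{\theta}{9\varepsilon}.$$

*(ii) If $\varepsilon\le1/300$, then $J_K(\varepsilon)\ge4$ and*
$$\log J_K(\varepsilon)\gtrsim d\log k+\log\binom{m+k}{m}.$$

*Proof.* (i) Necessarily $\ell\le m$. Put $\rho=\theta$ and $\delta=3\sqrt{\theta\varepsilon}$. A maximal $\delta$-separated subset of $B[0;\theta]$ satisfies (14). The balls of radius $\delta$ around its points cover $B[0;\theta]$, so it has at least $(\theta/\delta)^\ell$ points.

(ii) Write $J=J_K(\varepsilon)$. By (10) and part (i), $J\ge(18\varepsilon)^{-(d-1)/2}$. Since $d\ge2$, this gives $J\ge4$ and $\log J\gtrsim d\log k$. For $m<8$ it also bounds the binomial term, by (11).

Assume that $m\ge8$, and take $\nu$ and $U$ from Lemma 4(ii). Put $s_0=\lfloor(54\varepsilon)^{-2}\rfloor$, so that $s_0\asymp k$. For an integer $1\le s\le\min\{s_0,\nu/2\}$, form $s$ disjoint groups of $q=\lfloor\nu/s\rfloor\ge2$ coordinates of $\mathbb R^\nu$. A word in $\{1,\dots,q\}^s$ selects one coordinate from each group. Associate with it the vector equal to $1/(3s)$ at the selected coordinates and zero elsewhere. This vector lies in $U^TG$ by convexity, and its norm is $\rho=1/(3\sqrt s)$.

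The greedy Gilbert–Varshamov construction gives at least
$$\frac{q^s}{\sum_{i\le s/4}\binom si(q-1)^i}\ \ge\ \frac{q^s}{2^{0.82s}(q-1)^{s/4}}\ \ge\ q^{s/6}$$
words, any two of which differ in more than $s/4$ places. The squared distances between the associated vectors are at least $1/(18s)$. This is at least $9\rho\varepsilon$, because $s\le s_0$. Hence
$$\log J\ge\frac s6\log\lfloor\nu/s\rfloor . \tag{15}$$

If $\nu\ge2s_0$, take $s=s_0$. Then (15) gives $\log J\gtrsim k\log(2+m/k)$, and (11) applies.

If $\nu<2s_0$, take $s=\lfloor\nu/2\rfloor\asymp m$. Then (15) gives $\log J\gtrsim m$. Next, compose $U^T$ with the map $u\mapsto\big((u_{2i-1}-u_{2i})/\sqrt2\big)_{i\le s}$, which has norm one. The image of $G$ contains the $\ell_1$-ball of radius $1/(3\sqrt2)$ in $\mathbb R^s$, and hence $B[0;1/(3\sqrt{2s})]$. By part (i), $\log J\ge\frac s4\log(ck/m)$ for an absolute constant $c>0$. The two estimates together give $\log J\gtrsim m\log(2+k/m)$, and (11) applies again. □

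We can now prove the main result.

**Theorem 1.** *Let $K\subset\mathbb R^m$, $m\ge2$, be a closed, convex and pointed cone, let $e\in\operatorname{int}(K)$, and let $d$ be the Lorentz dimension. For problems satisfying (3) and every $\varepsilon\in(0,1)$,*
$$\log N_K(\varepsilon)\lesssim dk,\qquad\log Q_K(\varepsilon)\lesssim m\log\Big(1+\frac{dk}m\Big). \tag{16}$$
*If $\varepsilon\le1/300$, then*
$$\log N_K(\varepsilon)\ge\log Q_K(\varepsilon)\gtrsim d\log k+\log\binom{m+k}{m}. \tag{17}$$
*The lower bound also holds for randomized methods with success probability $2/3$, even when $n\le m$.*

*Proof.* The lower bounds follow from Propositions 4 and 5(ii), since $\log(J/3)\gtrsim\log J$ for $J\ge4$.

By Lemma 3, the set $S=G$ satisfies (5) with $h=9dk$. Since $\psi(9dk)\lesssim dk$, Proposition 3 gives the first bound in (16). If $dk\le m$, then $dk\lesssim m\log(1+dk/m)$, and the second bound follows from the first.

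Suppose that $dk>m$. Take $V$ from Lemma 4(i), and a maximal $\varepsilon$-separated subset $Vy_1,\dots,Vy_J$ of $VG$. The balls $B[Vy_i;\varepsilon/2]$ have disjoint interiors and lie in $VG+B[0;\varepsilon/2]$. By (9) and Lemma 3,
$$J\le\Big(1+\frac{2w(VG)}{\varepsilon\,\mathbb E\|g\|}\Big)^m\le\Big(1+9\sqrt{dk/m}\Big)^m .$$
The sets $S_i=\{y\in G:\|V(y-y_i)\|\le\varepsilon\}$ cover $G$. Although they were built from $V$ alone, they have small width under every admissible $U$:
$$w(U^TS_i)=\mathbb E\sup_{y\in S_i}\langle V(y-y_i),V^{-1}Ug\rangle\le\varepsilon\|V^{-1}U\|_F\le\varepsilon\sqrt{2m}.$$
Proposition 3 with $h=2m$ now gives
$$\log Q_K(\varepsilon)\lesssim m\log\Big(1+9\sqrt{dk/m}\Big)+m\log\Big(2+\frac{k}{2m}\Big)\lesssim m\log\Big(1+\frac{dk}m\Big).$$
□

By Lemma 4(iii), $d$ always satisfies $\log m\lesssim d\le m$. We next show that both bounds on $Q_K$ are attained throughout this range. For $\mathcal L^D$ we take $e=(1,0)$, and for a product of cones we concatenate these vectors. Note that $\mathcal L^1=\mathbb R_+$. For the cone $\mathbb S^p_+$ of positive semidefinite $p\times p$ matrices we use $e=I$ and the trace inner product.

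**Theorem 2.** *Let $\varepsilon\le1/300$ and $m,p\ge2$.*

*(a) If $1\le D\le m$ and $K=\mathcal L^D\times\mathbb R_+^{m-D}$, then $d\asymp D+\log m$ and*
$$\log Q_K(\varepsilon)\asymp D\log k+\log\binom{m+k}{m}.$$
*In particular, the lower bound (17) on $Q_K$ is attained.*

*(b) If $\max\{2,\log m\}\le D\le m$, $r=\lfloor m/D\rfloor$ and $K=(\mathcal L^D)^r\times\mathbb R_+^{m-rD}$, then $d\asymp D$ and*
$$\log Q_K(\varepsilon)\asymp m\log(1+Dk/m).$$
*In particular, the upper bound (16) on $Q_K$ is attained.*

*(c) If $K=\mathbb S^p_+$, then $d\asymp p$ and $\log Q_K(\varepsilon)\asymp p^2\log(1+k/p)$.*

The orthant and the Lorentz cone are the cases $D=1$ and $D=m$ of (a).

*Proof.* *The value of $d$ in (a) and (b).* The factor $\mathcal L^D$ gives $d\ge D$, and Lemma 4(iii) gives $d\gtrsim\log m$. Conversely, let $U$ be admissible. Then $U^TG$ is the convex hull of at most $m$ sets, one for each factor, and each lies in the unit ball of a subspace of dimension at most $D$. By (8), $w(U^TG)\le\sqrt D+\sqrt{2\log m}$. Lemma 3 gives $d\lesssim D+\log m$.

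*Part (a).* By (17), only the upper bound needs proof. Write $y\in G$ as $(y',y'')\in\mathbb R^D\times\mathbb R^{m-D}$. Then $\|y'\|\le\sqrt2$, $y''\ge0$ and $\sum_iy_i''\le1$. Cover $B[0;\sqrt2]\subset\mathbb R^D$ with at most $(1+3/\varepsilon)^D$ balls of radius $\varepsilon$. Form a piece $S$ of $G$ by prescribing a ball that contains $y'$, and all the integers $\lfloor ky_i''\rfloor$. These integers have sum at most $k$, so the number $J$ of nonempty pieces satisfies
$$\log J\lesssim D\log k+\log\binom{m+k}{m}. \tag{18}$$

Let $U$ be admissible, with row blocks $U'$ and $U''$. For $y'=(t,v)$, admissibility gives $\|(U')^Ty'\|\le|t|+\|v\|\le\sqrt2\|y'\|$. The variable $y'$ therefore contributes at most $\varepsilon\,\mathbb E\|U'g\|\le\varepsilon\sqrt{2D}$ to $w(U^TS)$.

On $S$, the vector $y''$ is a fixed vector plus some $u$ with $0\le u_i\le1/k$ and $\sum_iu_i\le1$. The entries of $\xi=U''g$ are centered normal variables of variance at most one. For $t\ge0$,
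$$\mathbb E\sup_u u^T\xi\le t+\frac1k\sum_i\mathbb E(\xi_i-t)_+\le t+\frac mk\exp(-t^2/2).$$
If $m\le k$, take $t=0$ and put $h_0=m$. If $m>k$, take $t=\sqrt{2\log(m/k)}$ and put $h_0=k\log(3m/k)$. In both cases the last bound is $\lesssim\varepsilon\sqrt{h_0}$, and (11) gives $\psi(h_0)\lesssim\log\binom{m+k}{m}$.

Thus every piece satisfies (5) with some $h\lesssim D+h_0$. By subadditivity, $\psi(h)\lesssim D\log k+\log\binom{m+k}{m}$. Proposition 3 and (18) prove (a).

*A common lower bound for (b) and (c).* Let $r$ and $D'$ be positive integers. Suppose that for each $j\le r$, some admissible $U$ maps $G$ onto a set containing $B[0;j^{-1/2}]\subset\mathbb R^{jD'}$. We claim that
$$\log Q_K(\varepsilon)\gtrsim rD'\log(1+k/r). \tag{19}$$
Take $j=\min\{r,\lfloor(162\varepsilon^2)^{-1}\rfloor\}$. Propositions 4 and 5 give
$$\log Q_K(\varepsilon)\ge\frac{jD'}4\log\frac1{81j\varepsilon^2}.$$
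The argument of the logarithm is at least $2$ and is $\gtrsim k/j$. This proves (19) if $j=r$. Otherwise $j\asymp k$, and (19) follows from $k\ge r\log(1+k/r)$.

*Part (b).* Let $U^T$ extract the vector parts $v^1,\dots,v^j$ of the first $j$ Lorentz factors. It maps $G$ onto $\{\sum_{i\le j}\|v^i\|\le1\}$, which lies between $B[0;j^{-1/2}]$ and $B[0;1]$. So (19) holds with $D'=D-1$. Since $rD'\asymp m$, this matches (16).

*Part (c).* Here $m=p(p+1)/2$, and $G$ consists of the positive semidefinite matrices of trace one. Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^p$ with at most $9^p$ points. For admissible $U$, (8) gives
$$w(U^TG)=\mathbb E\,\lambda_{\max}(Ug)\le2\,\mathbb E\max_{\zeta\in\mathcal N}|\langle U^T(\zeta\zeta^T),g\rangle|\lesssim\sqrt p .$$
Hence $d\lesssim p$ by Lemma 3, and (16) gives the upper bound.

For the converse, put $r=\lfloor p/2\rfloor$ and $D'=\lceil p/2\rceil$. For $j\le r$, let $U$ send $A\in\mathbb R^{j\times D'}$ to
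$$\begin{pmatrix}0&A\\A^T&0\end{pmatrix},$$
padded with zeros to order $p$. The support function of $U^TG$ at $A$ is the largest eigenvalue of this matrix, which is the spectral norm of $A$. It lies between $j^{-1/2}\|A\|_F$ and $\|A\|_F$. So $B[0;j^{-1/2}]\subset U^TG\subset B[0;1]$. The case $j=1$ gives $d\gtrsim p$, and (19) gives the lower bound on $Q_K$. □

For the Pareto order, the degree of growth in $m$ can be found exactly, and Algorithm A attains it.

**Theorem 3.** *Let $K=\mathbb R^m_+$ and $\varepsilon\in(0,1)$, and put $\eta=(k-1)^{-1/2}-\varepsilon>0$. Then*
$$\eta^{2(k-1)}\binom{m}{k-1}\le N_K(\varepsilon)\le2m^{k-1}.$$
*There is a linear problem satisfying (3) for which the left side bounds the size of every $\varepsilon$-Pareto set from below.*

*Proof.* The upper bound is Proposition 1 with $r=m\ge2$. For the lower bound, let $f(x)=-x$ and let $C$ be the unit ball of $\mathbb R^m$. For each set $I$ of $k-1$ coordinates, let $z_I\in C$ equal $(k-1)^{-1/2}$ on $I$ and zero elsewhere. If $f(x)\preceq f(z_I)+\varepsilon e$, then $x_i\ge\eta$ for all $i\in I$. A point of $C$ has at most $\eta^{-2}$ coordinates that are at least $\eta$. It can therefore serve at most $\eta^{-2(k-1)}$ of the sets $I$. □

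Theorem 1 also identifies the orders for which many objectives can be handled at polynomial cost.

**Corollary 1.** *For a family of cones as in Theorem 1, of varying dimensions $m$, the following are equivalent:*

*(i) $d(K)=O(\log m)$;*

*(ii) for every fixed $\varepsilon\in(0,1)$, $N_K(\varepsilon)$ is bounded by a polynomial in $m$;*

*(iii) for some fixed $\varepsilon\le1/300$, $Q_K(\varepsilon)$ is bounded by a polynomial in $m$.*

*Proof.* By (16), (i) implies (ii). Since $Q_K\le N_K$, (ii) implies (iii). By (17), (iii) implies (i). □

Polyhedrality is not the dividing line. Products of three-dimensional Lorentz cones satisfy (i), by the first paragraph of the proof of Theorem 2. In contrast, consider the polyhedral cone $\{(t,v):\|v\|_1\le t\}$ with $e=(1,0)$. It has only $2(m-1)$ extreme rays, but $G=\{1\}\times[-1,1]^{m-1}$. The admissible map $(t,v)\mapsto v/\sqrt{m-1}$ shows that $W\gtrsim\sqrt m$, so $d\asymp m$ by Lemma 3.

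The $\varepsilon$-Pareto sets built above may contain points far from the frontier. These can be removed without further calls, by discarding every $x\in X$ such that $f(x')\prec f(x)$ for some $x'\in X$. What remains is still an $\varepsilon$-Pareto set. Each of its points $x$ is approximately weakly efficient, in the sense that no $z\in C$ satisfies $f(z)+\varepsilon e\prec f(x)$.

Our results count oracle calls. Algorithm A needs only one matrix-vector product and one projection per node, although its tree is large when $\varepsilon$ is small. For Algorithm B we have not estimated the arithmetic cost of finding the vectors in (6). A second question concerns cones other than those of Theorem 2. For such a cone, the bounds (16) and (17) on $\log Q_K$ may differ by a factor depending on $\varepsilon$, and Theorem 2 shows that $m$ and $d$ alone cannot close this gap. We do not know whether the packing number $J_K(\varepsilon)$ gives the correct order for every cone.
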